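# Performance Guarantees for Maximum Entropy Models under Unknown Sampling Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimation on a finite space when the $m$ samples come from a distribution $\rho$ but log loss is measured on a different distribution $\pi$, and nothing about the bias is given to the learner. In this setting, the guarantee of Dudík, Phillips and Schapire for regularized maximum entropy multiplies the size of the bias by the $\ell_1$-norm of the competing Gibbs distribution. We show that this product is unavoidable for estimators that output a Gibbs distribution, and we give a mixture estimator that removes it. Suppose that there are $n\ge\ln m$ features with values in $[0,1]$ and that $\pi\le\Gamma\rho$. With probability $1-\delta$, our estimator's excess loss over every Gibbs distribution of norm at most $B$, for every $B\ge1$, is at most $\mathrm{RE}(\pi\,\|\,\rho)+O\big(B\sqrt{\Gamma\ln(4n/\delta)/m}\big)$. The estimator knows neither $\Gamma$ nor $B$, and the model may be misspecified. We also treat unbounded ratios $\pi/\rho$, mixtures of Gibbs distributions, and binary features of bounded VC-dimension. For integer $\Gamma\le m/\ln n$, $B\ge4\ln m$ and $n\ge\max\{2^{16},B^2m\}$, we prove that the minimax excess loss is $\ln\Gamma+\Theta\big(B\sqrt{\Gamma\ln n/m}\big)$. The results are statistical: we do not give an efficient implementation.

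## 1 Introduction

The maximum entropy (maxent) method estimates a distribution by matching the averages of a set of features, or equivalently by fitting a Gibbs distribution $q_\lambda$. Dudík, Phillips and Schapire [9] gave the basic guarantee for its $\ell_1$-regularized form. If each empirical feature average is within $\beta$ of its expectation under the target $\pi$, then maxent with regularization $\beta$ has log loss within $2\beta\|\lambda\|_1$ of that of every $q_\lambda$. For $n$ bounded features and $m$ samples from $\pi$, one can take $\beta$ of order $\sqrt{(\ln n)/m}$.

In species distribution modeling, the application behind that work, the samples rarely come from $\pi$. Specimens are collected where collectors go, so the records follow some other distribution $\rho$, and the collection effort is often undocumented. The guarantee of [9] still applies, but $\beta$ must now cover the bias in the feature expectations. By Pinsker's inequality this adds a term of order $\|\lambda\|_1\sqrt{\mathrm{RE}(\pi\,\|\,\rho)}$, where RE is relative entropy. The term does not decrease with $m$, it grows with the norm of the competitor, and tuning $\beta$ requires a bound on the bias.

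In this paper we show that the lasting cost of the bias can be made independent of the norm. We construct an estimator $\hat p$ that uses no information about the bias. For $n\ge\ln m$ features in $[0,1]$ and any target $\pi\le\Gamma\rho$, with probability $1-\delta$ its log loss satisfies
$$
L_\pi(\hat p)\le L_\pi(q_\lambda)+\mathrm{RE}(\pi\,\|\,\rho)+520\max\{1,\|\lambda\|_1\}\sqrt{\frac{\Gamma\ln(4n/\delta)}{m}}\qquad\text{for all }\lambda. \tag{1}
$$
Our main theorem is more general: it replaces $\sqrt\Gamma$ by a norm of $\pi/\rho$ that is controlled by any moment above the second. For $\pi=\rho$ and $\|\lambda\|_1\ge1$, Eq. (1) is the bound of [9] up to the constant. If a fraction $\varepsilon<1$ of the sampling distribution is arbitrary contamination, the term that does not vanish with $m$ is at most $\ln\frac1{1-\varepsilon}$, however large $\|\lambda\|_1$ is.

We prove two lower bounds. First, any estimator that returns a Gibbs distribution can be forced to pay order $\|\lambda\|_1\sqrt{\mathrm{RE}(\pi\,\|\,\rho)}$, so no choice of regularizer gives Eq. (1). Second, in the range of parameters stated in the abstract, both terms of Eq. (1) are necessary at once, the first with coefficient exactly one and the second up to a constant. Our bound is not smaller than that of [9] for every parameter value, since its constant is large and it treats all norms below one alike. Our estimator also sums over a countable family of distributions, and we do not know how to compute it in polynomial time.

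Later guarantees for maxent cover other regularizers [10], unions of feature families [6] and neural features [8]. Dudík, Schapire and Phillips [11] correct for sampling bias when it is known. Known importance weights also underlie the bounds of Cortes, Mansour and Mohri [7], which depend on the second moment of $\pi/\rho$. For unknown weights, Agarwal and Zhang [1] minimize the worst excess loss over a class of reweightings, and compare with the best value of that criterion in the model. Closest to our contamination bound is that of Charikar, Steinhardt and Valiant [4]. When a fraction $\alpha$ of the data comes from a member of an exponential family with feature covariance at most $\sigma^2I$, they obtain relative entropy $O(\sigma\|\lambda\|_2/\sqrt\alpha)$. Their algorithm is efficient and their adversary may inspect the clean data, but their error grows with the norm. Without bias, the benefit of leaving the model is known from logistic regression and misspecified density estimation [12, 17].

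Our starting point is a property of the best mixture approximation to $\rho$, found for example in Li [16], which gives Eq. (1) without its last term when $\rho$ is known. Recent general bounds for learning the best mixture are linear in the number of components [5], which is too large here. We instead use the Soft-Bayes update of Orseau, Lattimore and Legg [18], with one learning rate per expert [13] and a prior over the rates [15]. We average its predictions following Barron [2]; see [14] for high-probability conversions of this kind. The experts come from a Poisson representation of Gibbs distributions, which Zhang and De Sa [19] used for minibatch sampling. Our contribution is to use this representation in place of a covering argument, and to combine its consequences at several scales without losing a factor on the bias term or a logarithm in the rate.

Section 2 sets up the problem and Section 3 describes the estimator. The performance guarantees are proved in Section 4 and the lower bounds in Section 5.

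## 2 Maximum Entropy with a Biased Sample

Let $X$ be a finite set and let $f_1,\dots,f_n:X\to[0,1]$ be features, collected in a vector $f$. For a distribution $p$ and a function $h$, write $p[h]=\sum_xp(x)h(x)$. The Gibbs distribution with weights $\lambda\in\mathbb R^n$ is $q_\lambda(x)\propto e^{\lambda\cdot f(x)}$. In particular $q_0$ is uniform, and $q_\lambda\le e^{\|\lambda\|_1}q_0$.

The learner sees independent samples $x_1,\dots,x_m$ from the *sampling distribution* $\rho$. An estimate $p$ is judged by its log loss $L_\pi(p)=-\pi[\ln p]$ on the *target distribution* $\pi$. We assume only that $\pi$ vanishes wherever $\rho$ does. Let $w=\pi/\rho$, with $w=0$ off the support of $\rho$. Then $\rho[w]=1$ and $\mathrm{RE}(\pi\,\|\,\rho)=\rho[w\ln w]$.

We measure the spread of $w$ by the Lorentz $L_{2,1}$ norm
$$
\kappa=\int_0^\infty\sqrt{\rho(w>s)}\,ds .
$$
Since $\int_0^\infty\rho(w>s)\,ds=1$, we have $\kappa\ge1$, with equality when $\pi=\rho$. If $w\le\Gamma$, the Cauchy–Schwarz inequality gives $\kappa\le\sqrt\Gamma$. For any $\nu>2$, Markov's inequality gives $\kappa\le\frac{\nu}{\nu-2}\,\rho[w^\nu]^{1/\nu}$.

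To see where Eq. (1) comes from, suppose for a moment that $\rho$ is known. Let $p^*$ maximize $\rho[\ln p]$ over the closed convex hull of the Gibbs distributions. First-order optimality gives $\rho[q_\lambda/p^*]\le1$ for every $\lambda$ [16]. Hence, by Jensen's inequality,
$$
L_\pi(p^*)-L_\pi(q_\lambda)-\mathrm{RE}(\pi\,\|\,\rho)=\pi\Big[\ln\frac{q_\lambda}{p^*w}\Big]\le\ln\rho\Big[\frac{q_\lambda}{p^*}\Big]\le0 .
$$
The ratio $q_\lambda/p$ can be very large on events too rare to appear in a sample. We will therefore control the mean of a truncated ratio, and bound separately what the truncation removes.

Throughout, we fix $\delta\in(0,1)$ and put
$$
\ell=\ln(4n/\delta),\qquad\beta=\sqrt{\ell/m},\qquad B_\lambda=\max\{1,\|\lambda\|_1\}.
$$
Note that $\ell\ge\ln4>1$.

## 3 A Sequential Mixture Algorithm

Let $g_j=f_j$ and $g_{n+j}=1-f_j$ for $j\le n$. A *word* is a finite, possibly empty, sequence $J=(j_1,\dots,j_{|J|})$ of letters from $\{1,\dots,2n\}$. For $a\in(0,1]$, define the distribution
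$$
q_{a,J}(x)\propto\prod_{l=1}^{|J|}\big(1+a\,g_{j_l}(x)\big).
$$
An *expert* is a triple $\sigma=(i,k,J)$, where $i\ge0$ and $k$ are integers and $J$ is a word. It predicts $q_\sigma=q_{2^{-i},J}$ and has learning rate $\gamma_\sigma=\beta e^{-k}$. The estimator is shown in Figure 1.

---

**Input:** features $f_1,\dots,f_n$; samples $x_1,\dots,x_m$; confidence parameter $\delta$

**Output:** a distribution $\hat p$ on $X$

For each expert $\sigma=(i,k,J)$, let $W_1(\sigma)=\dfrac{2^{-i}(4n)^{-|J|}}{12(1+|k|)^2}$.

For $t=1,\dots,m$:

- let $p_t$ be the mixture of the $q_\sigma$ with weights proportional to $W_t(\sigma)\dfrac{\gamma_\sigma}{1+\gamma_\sigma}$
- let $W_{t+1}(\sigma)=W_t(\sigma)\,\dfrac{1+\gamma_\sigma q_\sigma(x_t)/p_t(x_t)}{1+\gamma_\sigma}$

Return $\hat p=\dfrac1{1+\beta}\Big(\dfrac1m\sum_{t=1}^mp_t+\beta q_0\Big)$.

---

**Fig. 1.** The mixture estimator. It uses no bound on the bias or on the norm of the competitor.

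The first lemma is the usual potential argument for updates of this type [13, 18].

**Lemma 1.** *For every sequence of samples and every expert $\sigma$,*
$$
\sum_{t=1}^m\ln\Big(1+\gamma_\sigma\frac{q_\sigma(x_t)}{p_t(x_t)}\Big)\le m\gamma_\sigma+\ln\frac1{W_1(\sigma)} .
$$

*Proof.* We have $\sum_i2^{-i}=2$, $\sum_J(4n)^{-|J|}=2$ and $\sum_k(1+|k|)^{-2}<3$, so the initial weights sum to at most one. By the definition of $p_t$,
$$
\sum_\sigma W_t(\sigma)\frac{\gamma_\sigma}{1+\gamma_\sigma}\frac{q_\sigma(x_t)}{p_t(x_t)}=\sum_\sigma W_t(\sigma)\frac{\gamma_\sigma}{1+\gamma_\sigma},
$$
so each update preserves the total weight. Thus $W_{m+1}(\sigma)\le1$. Take logarithms and use $\ln(1+\gamma_\sigma)\le\gamma_\sigma$. ∎

Next we show that every Gibbs distribution is exactly a mixture of the $q_{a,J}$. The parameter $a$ trades the length of the words against the fluctuation of the components. The auxiliary variables in the proof are those of [19].

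**Lemma 2.** *Let $\lambda\in\mathbb R^n$, $B=\|\lambda\|_1$ and $a\in(0,1]$. There is a random word $J$ with $\mathbf E|J|\le2B/a$ such that, for every $x$, the ratio $R=q_{a,J}(x)/q_\lambda(x)$ satisfies*
$$
\mathbf ER=1,\qquad\mathbf ER^2\le e^{aB},\qquad\mathbf ER^{-1}\le e^{aB}.
$$

*Proof.* Let $\theta_j=\max\{\lambda_j,0\}$ and $\theta_{n+j}=\max\{-\lambda_j,0\}$. Then $q_\lambda\propto e^{\theta\cdot g}$ and $\sum_j\theta_j=B$. Use only letters with $\theta_j>0$, and define
$$
v_j(x)=\theta_j\Big(\frac1a+g_j(x)\Big),\qquad P_x(J)=\frac{e^{-\sum_jv_j(x)}}{|J|!}\prod_{l=1}^{|J|}v_{j_l}(x).
$$
Each $P_x$ is a distribution on words. Under it, $|J|$ is Poisson with mean $\sum_jv_j(x)\le2B/a$. Draw $J$ from $Q=\sum_xq_\lambda(x)P_x$. The bound on $\mathbf E|J|$ follows.

In the product $q_\lambda(x)P_x(J)$, the factors $e^{\theta\cdot g(x)}$ and $e^{-\theta\cdot g(x)}$ cancel. As a function of $x$, this product is therefore proportional to $q_{a,J}(x)$, and summing over $x$ shows that it equals $Q(J)q_{a,J}(x)$. Thus $R=P_x(J)/Q(J)$ and $\mathbf ER=1$.

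For any $x,x'$, summing the exponential series gives
$$
\sum_J\frac{P_x(J)^2}{P_{x'}(J)}=\exp\Big(\sum_j\frac{(v_j(x)-v_j(x'))^2}{v_j(x')}\Big)\le e^{aB}, \tag{2}
$$
because $|v_j(x)-v_j(x')|\le\theta_j$ and $v_j(x')\ge\theta_j/a$. Both $\mathbf ER^2=\sum_JP_x(J)^2/Q(J)$ and $\mathbf ER^{-1}=\sum_JQ(J)^2/P_x(J)$ are convex in $Q$, and $Q$ is a mixture of the $P_{x'}$. So Eq. (2) bounds both. ∎

## 4 Bounding the Loss on an Unknown Target

We first combine the two lemmas into a family of inequalities, one for each scale. Fix $\lambda$. Let $b$ be the least power of two with $b\ge B_\lambda$, so that $b\le2B_\lambda$, and let $U=\{1,2,4,\dots,b\}$. For $u\ge1$ and $y>0$, define
$$
F_u(y)=\max\Big\{\frac{e^{-2u}y}{1+e^{-u}y/2},\ \ln y-3u\Big\},\qquad G_u(y)=\frac{F_u(y)}{1+F_u(y)/u}.
$$
Finally, let $r_t=q_\lambda/(p_t+\beta q_0)$. This function on $X$ depends on the sample only through $x_1,\dots,x_{t-1}$.

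**Lemma 3.** *Let $\gamma=\beta e^{-k_0}$, where $k_0$ is an integer with $-b\le k_0\le n$. For every sequence of samples and every $u\in U$,*
$$
\sum_{t=1}^mF_u\big(\gamma r_t(x_t)\big)\le me^{-2u}\gamma+\frac{6b^2\ell}u .
$$

*Proof.* Let $a=u/b=2^{-i}$ and $k=k_0+2u$. Draw $J$ as in Lemma 2, noting that $a\|\lambda\|_1\le u$. We apply Lemma 1 to $\sigma=(i,k,J)$, whose rate is $e^{-2u}\gamma$, and average over $J$.

Fix $t$, and put $y=\gamma r_t(x_t)$, $z=e^{-2u}y$ and $R=q_{a,J}(x_t)/q_\lambda(x_t)$. The $t$th term in Lemma 1 is at least $\ln(1+zR)$. We bound its mean in two ways:
$$
\mathbf E\ln(1+zR)\ge\mathbf E\frac{zR}{1+zR/2}\ge\frac z{1+z\,\mathbf ER^2/2}\ge\frac{e^{-2u}y}{1+e^{-u}y/2}, \tag{3}
$$
$$
\mathbf E\ln(1+zR)\ge\ln z+\mathbf E\ln R\ge\ln z-\ln\mathbf ER^{-1}\ge\ln y-3u .
$$
The second step of Eq. (3) is Jensen's inequality for the law of $J$ reweighted by $R$, which is a probability distribution because $\mathbf ER=1$. So the mean of the $t$th term is at least $F_u(y)$.

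It remains to bound the prior term. Let $M=b^2/u\ge b$. We have $\mathbf E|J|\le2M$ and $1+|k|\le1+n+2b\le4nb$. Therefore
$$
\mathbf E\ln\frac1{W_1(\sigma)}\le\ln12+\ln b+2\ln(4nb)+2M\ln(4n)\le4\ell+3\ln b+2M\ell\le6M\ell .
$$
The last step uses $3\ln b\le3(b-1)\le4\ell(M-1)$. ∎

The next lemma draws a tail bound from such inequalities. The bound is stated in terms of a quantity $V$ that measures how far a truncated mean falls short of $\gamma$. In the proof of the theorem, the same $V$ will appear with a negative sign and pay for the tail.

**Lemma 4.** *Let $y$ be a positive random variable with $\xi=\ln(1+y)\le3b$, and let $\gamma,A>0$. Suppose that*
$$
\mathbf EG_u(y)\le e^{-2u}\gamma+A/u\qquad\text{for all }u\in U. \tag{4}
$$
*Put $V=\gamma-\mathbf E\frac y{1+y}+15A$. Then $V\ge0$, and*
$$
\mathbf E\min\{\xi,1\}^2\le6V,\qquad\Pr(\xi>s)\le81V/s^2\quad\text{for all }s>0 .
$$

*Proof.* Let $H_u(y)=G_u(y)-e^{-2u}\frac y{1+y}$. The first term in the definition of $F_u$ gives
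$$
G_u(y)\ge\frac{e^{-2u}y}{1+(e^{-u}/2+e^{-2u}/u)y}\ge\frac{e^{-2u}y}{1+y/2}.
$$
Hence
$$
H_u(y)\ge\frac{e^{-2u}y^2}{(2+y)(1+y)}\ge\frac{e^{-2u}}2\big(1-e^{-\xi}\big)^2\ge0. \tag{5}
$$
Let $\Delta=\gamma-\mathbf E\frac y{1+y}$. Eq. (4) says that $\mathbf EH_u(y)\le e^{-2u}\Delta+A/u$. The case $u=1$ shows that $\Delta+e^2A\ge0$, so $V\ge0$. Since $ue^{-2u}\le e^{-2}$ and $2e^2<15$, for every $u\in U$,
$$
u\,\mathbf EH_u(y)\le ue^{-2u}(\Delta+e^2A)+A\le e^{-2}V. \tag{6}
$$

Eqs. (5) and (6) with $u=1$ give $\mathbf E(1-e^{-\xi})^2\le2V$. The bound on $\mathbf E\min\{\xi,1\}^2$ follows from $1-e^{-\xi}\ge(1-1/e)\min\{\xi,1\}$.

For the tail bound we consider three ranges of $s$. If $s\le6$, then $s/(1-e^{-s})\le6.02$, and Markov's inequality gives
$$
\Pr(\xi>s)\le\frac{2V}{(1-e^{-s})^2}\le\frac{81V}{s^2}.
$$
If $6u\le s<12u$ for some $u\in U$, then $\xi>s$ implies $\ln y\ge\xi-\ln2\ge5u$. In that event $F_u(y)\ge2u$, so $G_u(y)\ge2u/3$ and $H_u(y)\ge2u/3-e^{-2}\ge u/2$. By Eq. (6) and Markov's inequality,
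$$
\Pr(\xi>s)\le\frac{2e^{-2}V}{u^2}\le\frac{39V}{s^2}.
$$
If $s\ge12b$, the probability is zero. ∎

We can now prove the main result.

**Theorem 1.** *Assume that there are $n\ge\ln m$ features with values in $[0,1]$. Let $\hat p$ be computed by the algorithm of Figure 1 from $m$ independent samples from $\rho$. Let $\pi$ be any distribution that vanishes wherever $\rho$ does. Then with probability at least $1-\delta$, for every Gibbs distribution $q_\lambda$,*
$$
L_\pi(\hat p)\le L_\pi(q_\lambda)+\mathrm{RE}(\pi\,\|\,\rho)+520\,B_\lambda K_\lambda\sqrt{\frac{\ln(4n/\delta)}m},
$$
*where $K_\lambda=\min\big\{\kappa,\ \sqrt{\rho[w^2]\ln(6B_\lambda)}\big\}$.*

The condition $n\ge\ln m$ can always be met by repeating features.

*Proof.* The right side is nonrandom, is continuous in $\lambda$, and tends to infinity with $\|\lambda\|_1$. It therefore has a minimizer, and it suffices to treat one fixed $\lambda$. Write $K=K_\lambda\ge1$.

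Since $\hat p\ge\beta q_0/(1+\beta)$ and $\beta\ge1/\sqrt m$, we always have
$$
L_\pi(\hat p)-L_\pi(q_\lambda)\le\|\lambda\|_1+\ln(1+1/\beta)\le\|\lambda\|_1+\sqrt m. \tag{7}
$$
If $K>m$, this is at most $2B_\lambda K\beta$ and we are done. So assume $K\le m$. Let $k_0=\lfloor\ln(K/b)\rfloor$ and $\gamma=\beta e^{-k_0}$. Then $-b\le k_0\le\ln m\le n$, and
$$
b\beta/K\le\gamma\le e\,b\beta/K. \tag{8}
$$

We first transfer Lemma 3 from the sample to $\rho$. Fix $u\in U$. From $e^{-v}\le1/(1+v)$ for $v\ge0$ we get
$$
\rho\big[e^{-F_u(\gamma r_t)/u}\big]\le1-\rho[G_u(\gamma r_t)]/u\le e^{-\rho[G_u(\gamma r_t)]/u}.
$$
Because $r_t$ is determined by the earlier samples, successive conditioning shows that
$$
\exp\Big(\frac1u\sum_{t=1}^m\Big(\rho[G_u(\gamma r_t)]-F_u\big(\gamma r_t(x_t)\big)\Big)\Big)
$$
has expectation at most one. Let $\delta_u=\delta u/(2b)$. Then
$$
\sum_{u\in U}\delta_u\le\delta,\qquad\ln(1/\delta_u)\le\ell\big(1+\ln(b/u)\big)\le\ell b/u. \tag{9}
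$$
In particular, $u\ln(1/\delta_u)\le b\ell\le b^2\ell/u$. By Markov's inequality, a union bound and Lemma 3, with probability at least $1-\delta$,
$$
\frac1m\sum_{t=1}^m\rho[G_u(\gamma r_t)]\le e^{-2u}\gamma+\frac Au\quad\text{for all }u\in U,\qquad\text{where }A=7b^2\beta^2. \tag{10}
$$

Fix a sample for which Eq. (10) holds. From now on, $\mathbf E$ and $\Pr$ refer to a uniform index $t\in\{1,\dots,m\}$ and an independent point $x\sim\rho$. Write $r=r_t(x)$, $y=\gamma r$, $\xi=\ln(1+y)$ and $w=w(x)$. We have $r\le e^b/\beta$. By Eq. (8), $y\le eb\,e^b\le e^{2b}$, so $\xi\le3b$. Eq. (10) is now Eq. (4), and Lemma 4 applies.

By concavity of the logarithm,
$$
\begin{aligned}
L_\pi(\hat p)-L_\pi(q_\lambda)&\le\ln(1+\beta)+\mathbf E[w\ln r]\\
&\le\beta+\mathrm{RE}(\pi\,\|\,\rho)+\mathbf E\Big[w\ln\frac r{(1+y)w}\Big]+\mathbf E[w\xi],
\end{aligned} \tag{11}
$$
where terms with $w=0$ are zero. The inequality $\ln v\le v-1$ and the definition of $V$ give
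$$
\mathbf E\Big[w\ln\frac r{(1+y)w}\Big]\le\mathbf E\frac r{1+y}-1=\frac{15A-V}\gamma. \tag{12}
$$

We bound $\mathbf E[w\xi]$ in two ways. By the tail bound of Lemma 4,
$$
\mathbf E[w\xi]=\int_0^\infty\!\!\int_0^\infty\Pr(w>s',\,\xi>s)\,ds\,ds'\le\int_0^\infty\!\!\int_0^\infty\min\Big\{\rho(w>s'),\frac{81V}{s^2}\Big\}ds\,ds'=18\kappa\sqrt V .
$$
Also,
$$
\mathbf E\xi^2=\mathbf E\min\{\xi,1\}^2+\int_1^{3b}2s\Pr(\xi>s)\,ds\le6V+162V\ln(3b)\le168V\ln(6B_\lambda),
$$
and $\mathbf E[w\xi]\le\sqrt{\rho[w^2]\,\mathbf E\xi^2}$. Together these show that
$$
\mathbf E[w\xi]\le18K\sqrt V\le\frac V\gamma+81\gamma K^2. \tag{13}
$$

When Eqs. (12) and (13) are substituted into Eq. (11), $V$ cancels. We obtain
$$
L_\pi(\hat p)-L_\pi(q_\lambda)-\mathrm{RE}(\pi\,\|\,\rho)\le\beta+\frac{15A}\gamma+81\gamma K^2. \tag{14}
$$
The right side is convex in $\gamma$, so it suffices to evaluate it at the endpoints in Eq. (8). It is at most
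$$
\beta+\max\{186,\ 105/e+81e\}\,bK\beta\le260\,bK\beta\le520\,B_\lambda K\beta .\qquad∎
$$

Since $K_\lambda\le\kappa\le\sqrt\Gamma$ when $\pi\le\Gamma\rho$, Eq. (1) follows. Contamination is a special case.

**Corollary 1.** *In the setting of Theorem 1, suppose that $\rho=(1-\varepsilon)\pi+\varepsilon\pi'$, where $0\le\varepsilon<1$ and $\pi'$ is any distribution. With probability at least $1-\delta$, for every $\lambda$,*
$$
L_\pi(\hat p)\le L_\pi(q_\lambda)+\ln\frac1{1-\varepsilon}+520\,B_\lambda\sqrt{\frac{\ln(4n/\delta)}{(1-\varepsilon)m}} .
$$

*Proof.* Here $w\le\Gamma=1/(1-\varepsilon)$, so $\mathrm{RE}(\pi\,\|\,\rho)\le\ln\Gamma$ and $\kappa\le\sqrt\Gamma$. ∎

Because the coefficient of the relative entropy is exactly one, the same estimator also competes with mixtures of Gibbs distributions. This enlarges the comparison class of [9] even when $\pi=\rho$.

**Corollary 2.** *In the setting of Theorem 1, suppose that $\pi\le\Gamma\rho$. Fix a mixture $q=\sum_{c=1}^C\omega_cq_{\lambda_c}$ with positive weights. With probability at least $1-C\delta$,*
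$$
L_\pi(\hat p)\le L_\pi(q)+\mathrm{RE}(\pi\,\|\,\rho)+520\,\beta\sqrt{\Gamma\textstyle\sum_cB_{\lambda_c}^2}\ .
$$

*Proof.* Let $\alpha_c=\pi[\omega_cq_{\lambda_c}/q]$ and $\pi_c=\pi\,\omega_cq_{\lambda_c}/(\alpha_cq)$. Then $\pi=\sum_c\alpha_c\pi_c$ and $\pi_c\le(\Gamma/\alpha_c)\rho$. By Theorem 1 and a union bound, with probability at least $1-C\delta$, for all $c$,
$$
\pi_c\Big[\ln\frac{q_{\lambda_c}\,\rho}{\hat p\,\pi_c}\Big]\le520\,\beta B_{\lambda_c}\sqrt{\Gamma/\alpha_c}\,.
$$
On the support of $\pi$ we have $q_{\lambda_c}/\pi_c=\alpha_cq/(\omega_c\pi)$. Multiplying by $\alpha_c$ and summing therefore gives
$$
\pi\Big[\ln\frac{q\,\rho}{\hat p\,\pi}\Big]+\sum_c\alpha_c\ln\frac{\alpha_c}{\omega_c}\le520\,\beta\sqrt\Gamma\sum_c\sqrt{\alpha_c}\,B_{\lambda_c}.
$$
The sum on the left is nonnegative. Apply the Cauchy–Schwarz inequality on the right. ∎

We turn to binary features of VC-dimension $d$, such as thresholds, whose number may be arbitrarily large. Two features that agree on a sample are close under $\rho$, but exchanging them can still change a normalizing constant greatly. We handle this by choosing representatives for whole words.

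The modified estimator uses $2m$ samples. It groups the features by their values on the last $m$ samples, and groups the letters $1,\dots,n$ and the letters $n+1,\dots,2n$ accordingly. Call two words equivalent if they have the same length and corresponding letters lie in the same group. For each $a=2^{-i}$, keep from each equivalence class one word that minimizes $\sum_x\prod_l(1+ag_{j_l}(x))$. Then run Figure 1 on $x_1,\dots,x_m$ with only these experts, using $n_*=(2m+1)^d$ in place of $n$ in $\ell$, $\beta$ and $W_1$.

**Theorem 2.** *Assume that the features are binary with VC-dimension $d\ge1$, and let $\hat p$ be the modified estimator. Let $\pi$ vanish wherever $\rho$ does. Then with probability at least $1-3\delta$, for every $\lambda$,*
$$
L_\pi(\hat p)\le L_\pi(q_\lambda)+\mathrm{RE}(\pi\,\|\,\rho)+1064\,B_\lambda K_\lambda\sqrt{\frac{d\ln(2m+1)+\ln(4/\delta)}m} .
$$

*Proof.* By Sauer's lemma, the features have at most $n_*$ restrictions to any $2m$ points. So for each $a$, at most $(2n_*)^N$ words of length $N$ are kept, and Lemma 1 still holds. Also $n_*\ge\ln m$.

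We use the following bound of Blumer et al. [3]. Suppose that a family of sets has at most $\Pi$ restrictions to any $2m$ points and that $m\epsilon\ge8$. Then the probability that some set of measure above $\epsilon$ contains none of $m$ independent samples is at most $2\Pi\,2^{-m\epsilon/2}$.

Apply this to the sets $\{f_j\ne f_{j'}\}$, with $\Pi=n_*^2$ and $\epsilon=6\ell/m$. Except with probability $2n_*^2\,2^{-3\ell}\le\delta$, any two features in the same group differ on a set of $\rho$-measure at most $\epsilon$. Condition on last $m$ samples for which this holds.

Fix $\lambda$ and $\gamma$ as in the proof of Theorem 1. For $u\in U$, take $a$ and $J$ as in the proof of Lemma 3. Let $J'$ be the kept word equivalent to $J$, and let $D(J,x)$ count the positions $l$ with $g_{j_l}(x)\ne g_{j'_l}(x)$. The normalizing constant of $J'$ is at most that of $J$, so $q_{a,J}(x)\le e^{aD(J,x)}q_{a,J'}(x)$. Therefore
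$$
\ln\Big(1+e^{-2u}\gamma\frac{q_{a,J}(x_t)}{p_t(x_t)}\Big)\le\ln\Big(1+e^{-2u}\gamma\frac{q_{a,J'}(x_t)}{p_t(x_t)}\Big)+aD(J,x_t).
$$
Applying Lemma 1 to $(i,k,J')$, we obtain Lemma 3 with the extra term $\sum_t\Psi_u(x_t)$ on the right, where $\Psi_u(x)=a\,\mathbf E_JD(J,x)$.

Since $a\,\mathbf E|J|\le2b$, we have $0\le\Psi_u\le2b$ and $\rho[\Psi_u]\le2b\epsilon$. Hence $\rho[e^{\Psi_u/(2b)}]\le e^{(e-1)\epsilon}$. By Markov's inequality and Eq. (9), with probability at least $1-\delta$, for all $u\in U$,
$$
\sum_{t=1}^m\Psi_u(x_t)\le2b\big(6(e-1)\ell+\ell b/u\big)\le23\,b^2\ell/u .
$$
On this event, Lemma 3 holds with $29$ in place of $6$. The proof of Theorem 1 now applies with $A=30b^2\beta^2$, at a further failure probability of $\delta$. By Eq. (8), the right side of Eq. (14) is at most $532\,bK\beta\le1064\,B_\lambda K\beta$. ∎

## 5 Lower Bounds

We first show that it is necessary to leave the Gibbs family. The following result covers maxent with any regularizer and any rule for tuning it.

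**Theorem 3.** *Let $B>0$ and $\varepsilon\in(0,1]$. There are a finite space, a single feature with values in $[0,1]$, and a distribution $\rho$ with the following property. For every $m$ and every estimator that outputs a Gibbs distribution $q_{\hat\lambda}$, there is a target $\pi\le(1+\varepsilon)\rho$ with $\mathrm{RE}(\pi\,\|\,\rho)\le\varepsilon^2$ such that, with probability at least $1/2$,*
$$
L_\pi(q_{\hat\lambda})\ge\min_{|\lambda|\le B}L_\pi(q_\lambda)+\varepsilon B/3 .
$$

*Proof.* Let $X$ consist of two points $x_+,x_-$ and $M\ge12e^{B/2}/(\varepsilon B)$ others. Let $f(x_+)=1$, $f(x_-)=0$, and $f=1/2$ elsewhere. Let $\rho$ be uniform on $\{x_+,x_-\}$, and let $\pi_\pm$ be supported on these two points with $\pi_\pm(x_+)=(1\pm\varepsilon)/2$. Both targets have $w\le1+\varepsilon$ and $\mathrm{RE}(\pi_\pm\,\|\,\rho)\le\rho[w^2]-1=\varepsilon^2$. Direct calculation gives
$$
L_{\pi_\pm}(q_\lambda)=\ln\big(M+2\cosh(\lambda/2)\big)\mp\varepsilon\lambda/2 .
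$$
The law of $\hat\lambda$ does not depend on the target. By symmetry, assume that $\hat\lambda\le0$ with probability at least $1/2$. On that event $L_{\pi_+}(q_{\hat\lambda})\ge\ln M$, whereas
$$
L_{\pi_+}(q_B)\le\ln M+2e^{B/2}/M-\varepsilon B/2\le\ln M-\varepsilon B/3.\qquad∎
$$

On the same problem, Theorem 1 (with the feature repeated $\lceil\ln m\rceil$ times) bounds the excess loss of $\hat p$ by $\varepsilon^2$ plus a term that tends to zero with $m$.

We next consider all estimators. Let $\mathcal R(m,n,B,\Gamma)$ be the supremum, over finite spaces and sets of $n$ features with values in $[0,1]$, of
$$
\inf_{\hat p}\ \sup_{\rho,\ \pi\le\Gamma\rho}\ \Big(\mathbf EL_\pi(\hat p)-\min_{\|\lambda\|_1\le B}L_\pi(q_\lambda)\Big).
$$
Here $\hat p$ is computed from $m$ samples from $\rho$, and may depend on $B$ and $\Gamma$.

**Theorem 4.** *Let $\Gamma$ be a positive integer. Assume that $m\ge\Gamma\ln n$, $B\ge4\ln m$ and $n\ge\max\{2^{16},B^2m\}$. Then*
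$$
\ln\Gamma+\frac B{200}\sqrt{\frac{\Gamma\ln n}m}\ \le\ \mathcal R(m,n,B,\Gamma)\ \le\ \ln\Gamma+740\,B\sqrt{\frac{\Gamma\ln n}m}\,.
$$

*Proof.* The assumptions give $\ln n>11$, $m\ge12$ and $B>9$. For the upper bound, use Eq. (1) with $\delta=1/m$, so that $\ell\le2\ln n$, together with $\mathrm{RE}(\pi\,\|\,\rho)\le\ln\Gamma$. By Eq. (7), the failure event contributes at most $(B+\sqrt m)/m\le2B/\sqrt m$. Finally, $520\sqrt2+2<740$.

For the lower bound, let
$$
\tau=\frac12\sqrt{\frac{\Gamma\ln n}m}\in\Big[\frac1{\sqrt m},\frac12\Big],\qquad M=\lceil\sqrt n\,\rceil,\qquad S=\Big\lfloor\frac B{6\tau}\Big\rfloor\ge\frac B{12\tau}.
$$
A point of $X$ is a pair $(i,z)$, where $i\in\{1,\dots,\Gamma\}$ is a block and $z\in\{-1,1\}^{S\times M}$. The features are the block indicators and the functions $(1+z_{hj})/2$. There are $\Gamma+SM\le n/2+n/3$ of them, and we pad with zero features to reach $n$.

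For each block $i$ and row $h$, choose an index $j(i,h)$ uniformly and independently from $\{1,\dots,M\}$. Let $\pi_i$ be supported on block $i$, with
$$
\pi_i(i,z)=2^{-SM}\prod_{h=1}^S\big(1+\tau z_{h,j(i,h)}\big),
$$
and let $\rho=\frac1\Gamma\sum_i\pi_i$. Each $\pi_i$ is an admissible target.

Let $\lambda_i$ put weight $B/2$ on the indicator of block $i$, and weight $\ln\frac{1+\tau}{1-\tau}\le3\tau$ on each of the $S$ features $(1+z_{h,j(i,h)})/2$. Then $\|\lambda_i\|_1\le B$ and
$$
\mathrm{RE}(\pi_i\,\|\,q_{\lambda_i})=\ln\big(1+(\Gamma-1)e^{-B/2}\big)\le\Gamma/m^2\le B\tau/100 .
$$
Since $\pi_i=\Gamma\rho$ on block $i$, every $\hat p$ satisfies
$$
\frac1\Gamma\sum_i\big(L_{\pi_i}(\hat p)-L_{\pi_i}(q_{\lambda_i})\big)\ge\ln\Gamma+\mathrm{RE}(\rho\,\|\,\hat p)-\frac{B\tau}{100}. \tag{15}
$$

Averaged over the indices and the sample, $\mathrm{RE}(\rho\,\|\,\hat p)$ is minimized by the posterior mean $\bar\rho$ of $\rho$. The likelihood factors over the pairs $(i,h)$, so the indices remain independent given the sample. Within each block, $\bar\rho$ is therefore a product over rows, and $\mathrm{RE}(\rho\,\|\,\bar\rho)$ is $1/\Gamma$ times a sum of $\Gamma S$ row terms.

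Fix one pair $(i,h)$. Let $P_0$ be uniform on $\{-1,1\}^M$ and let $P_j(\zeta)=P_0(\zeta)(1+\tau\zeta_j)$. The posterior of $j(i,h)$ is $\omega_j=\Lambda_j/\sum_{j'}\Lambda_{j'}$, where $\Lambda_j$ is the product of $1+\tau z_{hj}$ over the samples in block $i$. With $\bar P=\sum_j\omega_jP_j$, the mean of the row term is
$$
\mathbf E\,\mathrm{RE}(P_{j(i,h)}\,\|\,\bar P)=\mathrm{RE}(P_1\,\|\,P_0)-\mathbf E\,\mathrm{RE}(\bar P\,\|\,P_0)\ge\frac{\tau^2}2-\tau^2\,\mathbf E\sum_j\omega_j^2 .
$$
Here we used Pinsker's inequality for the first term and the $\chi^2$ upper bound on relative entropy for the second.

Let $\mathbf E_0$ refer to the experiment in which row $h$ of block $i$ is uniform and everything else is unchanged. The law of the actual sample has density $\frac1M\sum_j\Lambda_j$ with respect to the law in that experiment. Moreover, $\mathbf E_0\Lambda_j^2=(1+\tau^2/\Gamma)^m\le n^{1/4}$. Therefore
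$$
\mathbf E\sum_j\omega_j^2=\frac1M\,\mathbf E_0\frac{\sum_j\Lambda_j^2}{\sum_j\Lambda_j}\le\frac1M\,\mathbf E_0\sqrt{\sum_j\Lambda_j^2}\le\sqrt{\frac{n^{1/4}}M}\le n^{-1/8}\le\frac14 .
$$
It follows that $\mathbf E\,\mathrm{RE}(\rho\,\|\,\hat p)\ge S\tau^2/4\ge B\tau/48$. By Eq. (15), some choice of the indices and of $i$ has expected excess loss at least $\ln\Gamma+B\tau/100$, as claimed. ∎

The case $\Gamma=1$ shows that, in this range, the rate of [9] for unbiased samples can be improved only by a constant factor. For larger $\Gamma$ in the same range, an unknown bias costs an additive $\ln\Gamma$ and a factor of order $\Gamma$ in sample size. The estimator of Figure 1 attains this without being told $\Gamma$ or $B$.
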